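# Sharp thresholds for block model likelihoods in random graphs with local dependence and many equal blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random graph models with local dependence can be estimated from large networks by first fitting a stochastic block model with one parameter for each pair of blocks. The question considered here is how many blocks such a fit can recover. The graph has $n$ nodes, $K$ blocks of equal size, independent between-block edges of probability $q$, and quasirandom within-block subgraphs of density $p>q$. The ratio $p/q$ is fixed, and within-block degrees grow faster than $\log n$. It is shown that global maximizers of the profile likelihood and of the variational objective classify almost all nodes correctly until $K^3/(n^2q)$ reaches an explicit constant. Beyond it, apart from countably many limits of this ratio, their accuracy tends to $1/r$ for an explicit $r\in\{2,3,\dots,\infty\}$. For finite $r$ they merge the true blocks $r$ at a time. If $p$ and $q$ are fixed and the fitted blocks must have equal sizes, the profile likelihood has a second sharp threshold, of order $n^{3/4}(\log n)^{-1/4}$, from which on its accuracy tends to zero. Pooling the between-block parameters removes both obstructions.

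## 1. Introduction

Large networks often consist of many small communities. Random graph models with local dependence (Schweinberger and Handcock, 2015) describe such networks by allowing edges to be dependent within blocks but not across them. Unknown blocks can be estimated consistently under suitable conditions (Schweinberger, 2020), but the likelihood is intractable.

Babkin et al. (2020) therefore proposed a two-step approach. Step 1 estimates the blocks by a variational fit of a stochastic block model, and Step 2 estimates the dependence within the estimated blocks. To support Step 1, they showed that the loglikelihoods of the two models differ by $o(n^2)$ when all blocks are much smaller than $n^{1/4}/(\log n)^{3/8}$. That calls for $K\gg n^{3/4}(\log n)^{3/8}$ blocks. In its general form, however, the block model of Step 1 has about $K^2/2$ parameters. Small blocks thus improve the approximation and increase the risk of overfitting at the same time. Does the maximizer of the block model likelihood still find the blocks when there are so many of them? If not, what does it find?

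For fixed $K$, likelihood and variational methods are well understood (e.g., Bickel and Chen, 2009; Celisse et al., 2012; Cerqueira and Leonardi, 2023; Liu et al., 2026). For growing $K$, Choi et al. (2012) proved consistency of the profile likelihood when $K=O(n^{1/2})$. Their finite-sample bound, and the least squares bound of Gao et al. (2015), are of order $K^2+n\log K$ up to logarithms. These bounds suggest that consistency extends to roughly $n^{2/3}$ blocks in dense graphs, but they do not show that the estimator ever fails.

Other estimators tolerate almost linearly many blocks (Rohe et al., 2014; Zhang and Zhou, 2016). In particular, Rohe et al. (2014) pooled the between-block parameters and found in simulations that pooling outperforms the unrestricted fit. Description length criteria have a resolution limit caused by their penalty (Peixoto, 2013), whereas here $K$ is known and there is no penalty. We are not aware of a result that locates the number of blocks at which the unrestricted likelihood fails.

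We locate it for equal true blocks with quasirandom subgraphs of density $p$, a common between-block probability $q$ with $p/q>1$ fixed, and within-block degrees of larger order than $\log n$. Consistency ends at an explicit multiple of $(n^2q)^{1/3}$ blocks. Beyond that point the estimator merges true blocks in order to spend its labels on very small ones. For fixed $p$ and $q$, forcing the fitted blocks to have equal sizes postpones complete failure to an explicit multiple of $n^{3/4}(\log n)^{-1/4}$ blocks.

Both thresholds lie below the range $K\gg n^{3/4}(\log n)^{3/8}$. For such dense graphs, the exact maximizers therefore have vanishing accuracy throughout that range, even when the block model is correct. The results concern global maximizers, not the local maxima that an algorithm may reach.

Section 2 describes the models, and Section 3 studies the profile likelihood. Section 4 treats the variational estimator and two possible repairs, and Section 5 discusses limitations. All proofs are in the supplement.

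## 2. Models

Let $X$ be the adjacency matrix of an undirected random graph without self-edges on $n=Km$ nodes, where $K\ge2$. A block structure is a vector $z\in\{1,\dots,K\}^n$. The true structure $z^\star$ has blocks $\mathcal A_1,\dots,\mathcal A_K$, each of size $m$. Limits are taken as $n\to\infty$.

**Definition. Local dependence.** The graph has local dependence with between-block probability $q$ if the within-block subgraphs $X_{1,1},\dots,X_{K,K}$ and the individual between-block edges are mutually independent, and each between-block edge is Bernoulli$(q)$.

Two examples from Babkin et al. (2020) are used, with parameters common to all blocks.

**Example 1. Stochastic block model.** Within-block edges are independent Bernoulli$(p)$ variables.

**Example 2. Edges and transitive edges.** An edge is transitive if it lies in a triangle of its block. A within-block subgraph has probability proportional to
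$$\exp(\theta_1\cdot\#\text{edges}+\theta_2\cdot\#\text{transitive edges}),$$
where $\theta_1\in\mathbb R$ and $\theta_2\ge0$ are fixed. Here $p$ is defined by $\operatorname{logit}p=\theta_1+\theta_2$.

## 3. Likelihood-based inference

Let $n_k$ be the size of block $k$ under $z$. For $k\le l$, the *cell* $(k,l)$ is the set of pairs of nodes with labels $k$ and $l$. Denote its size by $N_{kl}$ and its edge density by $\bar X_{kl}$. Maximizing the block model loglikelihood over all edge probabilities gives, up to a term free of $z$,
$$L(z)=\sum_{k\le l}N_{kl}\,D(\bar X_{kl}\|q),$$
where $D$ is the Kullback–Leibler divergence between Bernoulli distributions. Let $\tilde z$ be any maximizer of $L$. The set of maximizers does not depend on the value of $q$ used in this formula.

The accuracy of membership probabilities $\alpha=(\alpha_{ik})$ is
$$\operatorname{acc}(\alpha)=\max_\sigma\frac1n\sum_{i=1}^n\alpha_{i,\sigma(z_i^\star)},$$
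where $\sigma$ ranges over permutations of the labels. A block structure $z$ is identified with its membership indicators, so $\operatorname{acc}(z)$ is the fraction of correctly classified nodes. An *$r$-merger* is a block structure obtained by joining the true blocks $r$ at a time, with at most one smaller group left over.

### 3.1. Likelihood functions with many blocks: motivation

A cell of $N$ pairs that carries no signal contributes on average
$$f(N)=N\,\mathbb E\,D(T/N\|q),\qquad T\sim\text{Binomial}(N,q).$$
For large cells $f(N)\approx1/2$, but suitable small cells contribute more. This is the small-sample bias of likelihood ratio statistics (Williams, 1976). For fixed $q$, the largest average excess available from a collection of small blocks is
$$\gamma=\sup_\nu\sum_{i,j\ge1}\nu_i\,\nu_j\,f(ij)-\frac12,\tag{1}$$
where $\nu$ ranges over finitely supported distributions of block sizes. When $q\to0$, we define instead
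$$\gamma=\sup_{\lambda>0}\mathbb E\left[T_\lambda\log(T_\lambda/\lambda)\right]-\frac12\approx0.080,\qquad T_\lambda\sim\text{Poisson}(\lambda).\tag{2}$$
In both cases $0<\gamma\le1/2$.

Merging the true blocks $r$ at a time loses signal of order $nmq$. It also frees $(1-1/r)K$ labels, which gain about $\gamma(1-1/r)^2K^2/2$ when spent on small blocks. The two effects are comparable when $K^3$ is of order $n^2q$. As in the problem of Neyman and Scott (1948), a small bias matters because it is incurred once for each of many parameters.

### 3.2. Likelihood functions with many blocks: theoretical results

The simplest case is a jump from full accuracy to none.

**Theorem 1.** *Consider Example 1 or 2 with fixed $0<q<p<1$ and $m/\log n\to\infty$. Suppose that $(p-q)^2\le4q(1-q)D(p\|q)$ and $K^3/n^2\to c\in[0,\infty]$. Then, in probability,*
$$\operatorname{acc}(\tilde z)\to\begin{cases}1&\text{if }c<D(p\|q)/\gamma,\\0&\text{if }c>D(p\|q)/\gamma.\end{cases}$$

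By Pinsker's inequality, the condition on $p$ and $q$ holds whenever $0.15\le q\le0.85$.

The general result needs two conditions. Let $J$ be the adjacency matrix of the complete graph on $m$ nodes, and let $\|\cdot\|$ denote the spectral norm of a matrix.

* **[C.1]** $mq/\log n\to\infty$, and either $0<q<p<1$ are fixed (the *dense case*), or $q\to0$ with $p/q>1$ fixed (the *sparse case*).
* **[C.2]** $\max_{1\le a\le K}\|X_{a,a}-pJ\|=o_P(mq)$.

Condition [C.2] says that the within-block subgraphs are quasirandom. It is the only restriction on their dependence, and both examples satisfy it under [C.1].

For $u\in[0,1]$, let
$$g(u)=\lim_{n\to\infty}\frac{D(q+u(p-q)\|q)}{q},\qquad h(u)=\frac{g(u)}u,\qquad h(0)=0.$$
In the sparse case $g(u)=b((p/q-1)u)$, where $b(y)=(1+y)\log(1+y)-y$. In both cases $g$ is smooth, strictly convex, and of order $u^2$. Hence $h$ is continuous and strictly increasing.

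**Theorem 2.** *Assume local dependence, [C.1], [C.2], and $K^3/(n^2q)\to\kappa\in[0,\infty]$. If $\kappa<\infty$, suppose that*
$$V(j)=h(1/j)+\kappa\gamma\,(1-1/j)^2,\qquad j\in\{1,2,\dots,\infty\},$$
*has a unique maximizer $r$. If $\kappa=\infty$, put $r=\infty$. Then*
$$\operatorname{acc}(\tilde z)\to1/r\quad\text{in probability}.$$
*If $r<\infty$, then $\tilde z$ differs from an $r$-merger in $o_P(n)$ nodes. If $r=\infty$, then all but $o_P(K)$ blocks of $\tilde z$ have at most $\sqrt{m/q}=o(m)$ nodes.*

Two values of $j$ can tie at only one value of $\kappa$, so the maximizer is unique for all but countably many $\kappa$. The first and last transitions occur at
$$\kappa_1=\frac1\gamma\min_{2\le j\le\infty}\frac{h(1)-h(1/j)}{(1-1/j)^2},\qquad\kappa_\infty=\frac1\gamma\sup_{1\le j<\infty}\frac{h(1/j)}{1-(1-1/j)^2}.$$
These satisfy $0<\kappa_1\le h(1)/\gamma\le\kappa_\infty<\infty$.

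**Corollary 1.** *Assume local dependence, [C.1], [C.2], and $K^3/(n^2q)\to\kappa$. Then $\operatorname{acc}(\tilde z)$ is $1-o_P(1)$ if $\kappa<\kappa_1$, at most $1/2+o_P(1)$ if $\kappa>\kappa_1$, and $o_P(1)$ if $\kappa>\kappa_\infty$. Moreover, $\kappa_1=\kappa_\infty$ if and only if $g''(0)\le4g(1)$.*

In the sparse case there is therefore a single jump when $p/q\le5$. Strongly separated blocks produce a staircase instead. For $p/q=100$, numerical evaluation of $V$ gives accuracy $1$ up to $\kappa\gamma\approx224$, then $1/4$ up to about $245$, then $1/5$ up to about $277$, followed by further steps.

## 4. Two-step estimation approach

**Step 1.** Let $p_{\mu,z}$ be the probability mass function of the block model with edge probabilities $\mu_{kl}\in[0,1]$. The objective of Step 1 is
$$\hat\ell(\alpha,\mu,\pi)=\mathbb E_\alpha\log p_{\mu,Z}(X)-\sum_{i,k}\alpha_{ik}\log\frac{\alpha_{ik}}{\pi_k}.$$
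Here $\pi$ is a distribution on the labels, and under $\mathbb E_\alpha$ the labels $Z_i$ are independent with distributions $\alpha_i$. Let $(\hat\alpha,\hat\mu,\hat\pi)$ be a global maximizer, and let $\hat z_i=\arg\max_k\hat\alpha_{ik}$.

**Corollary 2.** *The statements about accuracy in Theorems 1 and 2 and Corollary 1 hold, under the same assumptions, for $\operatorname{acc}(\hat\alpha)$. If $r<\infty$ in Theorem 2, then $\hat z$ also differs from an $r$-merger in $o_P(n)$ nodes.*

When $2\le r<\infty$, Step 2 is thus handed approximate unions of true blocks.

**Restricting the sizes of blocks.** An upper bound on block sizes, as in the theory of Babkin et al. (2020), does not by itself cure the problem. Suppose that $\kappa=\infty$ in Theorem 2 and blocks are limited to $jm$ nodes, for a fixed integer $j\ge2$. The proof of that theorem shows that the maximizer of $L$ then has accuracy at most $1/j+o_P(1)$.

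A stronger restriction is to require equal sizes, as network histograms do (Olhede and Wolfe, 2014). The average contribution of noise is then the same for all $z$. Its fluctuations remain, and they create a second threshold.

**Theorem 3.** *Assume local dependence, the dense case of [C.1], and [C.2]. Let $\check z$ maximize $L$ among structures whose blocks all have size $m$. Suppose that*
$$\frac{K^4\log K}{2\,n^3D(p\|q)^2}\to\tau\in[0,\infty].$$

1. *If $\tau=0$, then $\operatorname{acc}(\check z)\to1$ in probability.*
2. *If $0<\tau<1$, there is $c>0$ such that $\mathbb P(\operatorname{acc}(\check z)\ge c)\to1$.*
3. *If $\tau\ge1$, then $\operatorname{acc}(\check z)\to0$ in probability.*

The critical number of blocks is asymptotic to $(8/3)^{1/4}D(p\|q)^{1/2}\,n^{3/4}(\log n)^{-1/4}$.

**Restricting the parameters.** Neither failure is due to a lack of information. The estimator of Rohe et al. (2014), which they analyzed for independent edges and very sparse between-block subgraphs, succeeds throughout the present setting.

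**Theorem 4.** *Assume local dependence, [C.1], and [C.2]. If the block model likelihood is maximized with all between-block probabilities constrained to be equal, then the accuracy of the resulting block structure tends to $1$ in probability.*

## 5. Discussion

In the dense case of our setting, the block model likelihood is consistent up to order $n^{2/3}$ blocks when block sizes are free. With equal sizes it is consistent for $o(n^{3/4}(\log n)^{-1/4})$ blocks, and with pooled between-block parameters for $o(n/\log n)$ blocks. This supports pooling in Step 1 whenever a common between-block probability is plausible. The Amazon application of Babkin et al. (2020) uses a model of that kind.

The results do not contradict the approximation theorems of that paper, which compare two likelihoods and make no claim about their maximizers. Nor do they cover its large simulations, in which $p$ is fixed and $q$ decreases with $n$.

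Several questions remain open. They include unequal true blocks, exact recovery, the accuracy of the rounded estimate $\hat z$ when $r=\infty$, and the limiting accuracy in part 2 of Theorem 3.

---

# Supplement: Proofs of theoretical results

Three lemmas and three propositions come first, followed by the proofs of the theorems and corollaries. Condition [C.1] is assumed throughout, and [C.2] after Lemma 1. Constants $C$ do not depend on $n$ or $z$, and empty blocks and cells contribute zero to all sums. Put $B=nmq+K^2$. Note that $n\log n=o(nmq)$ and $K^2/(nmq)=K^3/(n^2q)$.

Two forms of Bernstein's inequality are used. If $\xi_1,\dots,\xi_j$ are independent and $\mathbb P(|\xi_i|\ge s)\le2e^{-s/\sigma}$ for all $s>0$, then (Boucheron et al., 2013)
$$\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>C\sigma(\sqrt{js}+s)\Big)\le2e^{-s}.\tag{3}$$
If $A$ is the adjacency matrix of a Bernoulli$(\mu)$ graph on $m$ nodes, then (Tropp, 2012)
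$$\mathbb P(\|A-\mu J\|\ge s)\le2m\exp\Big(-\frac{s^2}{2m\mu+2s/3}\Big).\tag{4}$$

For a block structure $z$, let
$$c_{ka}=\frac{|\{i\in\mathcal A_a:z_i=k\}|}{m},\qquad u_{ka}=\frac{m\,c_{ka}}{n_k}.$$
Thus $\sum_kc_{ka}=1$, and $u_k=(u_{ka})_a$ is a probability vector. Define
$$\Sigma(z)=\frac1{nm}\sum_{k,l=1}^Kn_kn_l\,g(\langle u_k,u_l\rangle),\qquad F(z)=\sum_{k\le l}f(N_{kl}).$$

Put $t=\sqrt{m/q}$, so that $t/m\to0$ and $tq\to\infty$. Call block $k$ *large* if $n_k>t$ and *small* otherwise. Let $x(z)$ be the number of large blocks divided by $K$. A large block has at most $m$ correctly classified nodes and a small one at most $t$, so
$$\operatorname{acc}(z)\le x(z)+t/m.\tag{5}$$

**Lemma 1.** *Examples 1 and 2 satisfy [C.2].*

*Proof of Lemma 1.* By (4), a Bernoulli$(p)$ block satisfies $\|X_{a,a}-pJ\|\le C\sqrt{mq\log n}=o(mq)$ except with probability $n^{-2}$. A union bound settles Example 1.

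In Example 2, let $E_0$ count the edges of a block that are not transitive. The density of the block with respect to the Bernoulli$(p)$ law is $e^{-\theta_2E_0}/\mathbb E_pe^{-\theta_2E_0}$. Since $\mathbb P_p(E_0>0)\le m^2(1-p^2)^{m-2}\to0$, the density is eventually at most $2$. The same union bound applies. ∎

Write
$$\psi(s)=D(q+s\|q)=q\,b\Big(\frac sq\Big)+(1-q)\,b\Big(\frac{-s}{1-q}\Big),\qquad -q\le s\le1-q.$$
Let $\Psi(s)$, for $s\in\mathbb R$, be the same expression with both arguments of $b$ replaced by their absolute values.

The function $b(y)/y^2$ decreases on $[-1,\infty)$. It equals $1$ at $-1$ and exceeds $1/3$ at $1$. Consequently $b(|y|)\le b(y)\le3b(|y|)$, and $b(\lambda y)\le\lambda^2b(y)$ for $y\ge0$ and $\lambda\ge1$. Together with convexity, this gives
$$\Psi\le\psi,\qquad\psi(s),\Psi(s)\le Cs^2/q,\qquad\Psi(s+s')\le2\Psi(s)+2\Psi(s').\tag{6}$$

**Lemma 2.** *For each $\epsilon>0$ there is $C_\epsilon$, independent of $q$, such that for all $s,s'\in[-q,1-q]$,*
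$$|\psi(s')-\psi(s)|\le\epsilon\,\psi(s)+C_\epsilon\Psi(s'-s).$$

*Proof of Lemma 2.* It suffices to show that $|b(y')-b(y)|\le\epsilon b(y)+C_\epsilon b(|y'-y|)$ for $y,y'\ge-1$.

We have $b(y)\sim y^2/2$ at $0$ and $b(y)\sim y\log y$ at infinity. Hence $\log b(y)$ is a uniformly continuous function of $\log|y|$ on each of $[-1,0)$ and $(0,\infty)$. So there is $\eta\in(0,1)$ such that $|y'-y|\le\eta|y|$ implies $|b(y')-b(y)|\le\epsilon b(y)$.

Otherwise $|y|$ and $|y'|$ are at most $(1+1/\eta)|y'-y|$. Then $b(y)$ and $b(y')$ are at most $3(1+1/\eta)^2b(|y'-y|)$. ∎

**Lemma 3.** *We have $0<\gamma\le1/2$ and, uniformly in $z$,*
$$F(z)\le\frac{K^2}4+\frac{\gamma K^2}2(1-x(z))^2+o(B).$$
*Fix an integer $j\ge1$, and assume $K\to\infty$ if $j\ge2$. There is a structure $z^{(j)}$, with no block larger than $jm$, such that*
$$\Sigma(z^{(j)})\ge h(1/j)-o(1),\qquad F(z^{(j)})\ge\frac{K^2}4+\frac{\gamma K^2}2(1-1/j)^2-o(B).$$

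*Proof of Lemma 3.* Let $\xi=ND(T/N\|q)$ with $T\sim\text{Binomial}(N,q)$. Since $\psi(s)\le s^2/(q(1-q))$, we have $f\le1$. Chernoff's bound gives
$$\mathbb P(\xi\ge s)\le2e^{-s},\tag{7}$$
so these variables are uniformly integrable over all $N$ and $q$.

If $Nq\to\infty$, then $2\xi$ converges in law to $\chi_1^2$, and $f(N)\to1/2$. If $q\to0$ and $Nq\to\lambda<\infty$, the Poisson limit gives $f(N)\to\mathbb E[T_\lambda\log(T_\lambda/\lambda)]$, read as $0$ for $\lambda=0$. At $\lambda=1$ this limit is $e^{-1}\sum_{i\ge2}(i\log i)/i!>0.57$. In the sparse case, therefore, $\gamma>0$ and $\sup_Nf(N)\to1/2+\gamma$.

In the dense case put $v=q(1-q)$. The second, third, and fourth derivatives of $\psi$ at $0$ are $1/v$, $-(1-2q)/v^2$, and $2(1-3v)/v^3$. Taylor's theorem and the binomial moments give
$$f(N)=\frac12+\frac1N\Big(-\frac{1-4v}{6v}+\frac{1-3v}{4v}\Big)+O(N^{-3/2})=\frac12+\frac{1-v}{12vN}+O(N^{-3/2}).$$
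Taking $\nu$ in (1) to be a point mass at a large integer shows that $\gamma>0$.

*Upper bound.* Write
$$F(z)=\frac{K^2}4+\sum_{k<l}\Big(f(n_kn_l)-\frac12\Big)+O(K),$$
with $f(0)=0$, and note that $K=o(B)$. Terms involving an empty block are negative. All other terms involving a large block are uniformly $o(1)$, because $tq\to\infty$. There are at most $(1-x)K$ nonempty small blocks, and the terms among them sum to at most $\gamma(1-x)^2K^2/2+o(B)$. In the dense case this follows from (1), applied to the empirical distribution of their sizes. In the sparse case it follows from the limit of $\sup_Nf(N)$.

*Construction.* Take $z^{(1)}=z^\star$. For $j\ge2$, fix $\epsilon>0$ and create $K-\lceil K/j\rceil$ small blocks. In the dense case, let the empirical distribution of their sizes converge to a distribution $\nu$ that is within $\epsilon$ of the supremum in (1), using only sizes in its support. In the sparse case, give them all size $\lceil\sqrt{\lambda/q}\,\rceil$, where $\lambda$ is within $\epsilon$ of the supremum in (2).

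These blocks need $O(K/\sqrt q)=o(n)$ nodes. Take the nodes by exhausting one true block after another. Join the untouched true blocks $j$ at a time, and put the remaining nodes, fewer than $jm$, into one more block.

At most $K$ labels are used, and $K/j-o(K)$ blocks are unions of $j$ true blocks. The diagonal terms of these unions contribute $h(1/j)-o(1)$ to $\Sigma$. The required bound on $F$ holds with $\gamma-\epsilon$ in place of $\gamma$. Now let $\epsilon\to0$ sufficiently slowly. ∎

**Proposition 1.** *Uniformly over all block structures,*
$$L(z)=\frac{nmq}2\,\Sigma(z)+F(z)+o_P(B).$$

*Proof of Proposition 1.* Let $Y$ agree with $X$ between the true blocks and have fresh independent Bernoulli$(q)$ edges within them. Then $Y$ is a Bernoulli$(q)$ graph. Let $M$ be the adjacency matrix of the disjoint complete graphs on the true blocks, and put
$$U=X-Y-(p-q)M.$$
This matrix is block diagonal, and $\|U\|=o_P(mq)$ by [C.2] and (4). Averaging over a cell gives
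$$\bar X_{kl}-q=s_{kl}+w_{kl}+\bar U_{kl},\qquad s_{kl}=(p-q)\bar M_{kl},\quad w_{kl}=\bar Y_{kl}-q.\tag{8}$$

*First term.* For $k<l$, we have $\bar M_{kl}=\langle u_k,u_l\rangle$. Also $\bar M_{kk}=(n_k\langle u_k,u_k\rangle-1)/(n_k-1)$, which is within $1/(n_k-1)$ of $\langle u_k,u_k\rangle$. Since $\sum N_{kl}\bar M_{kl}\le nm/2$, (6) shows that, for $0<\eta\le1$,
$$\sum_{k\le l:\ \bar M_{kl}\le\eta}N_{kl}\,\psi(s_{kl})\le C\eta\,nmq.\tag{9}$$
Moreover, $\psi((p-q)u)=(1+o(1))\,q\,g(u)$ uniformly in $u$, and $g$ is Lipschitz. The adjustments on the diagonal therefore cost $O(nq)$, and
$$\sum_{k\le l}N_{kl}\,\psi(s_{kl})=\frac{nmq}2\,(\Sigma(z)+o(1)).\tag{10}$$

*Second term.* For fixed $z$, the variables $N_{kl}\psi(w_{kl})$ are independent, have means $f(N_{kl})$, and satisfy (7). Let $I(z)$ be any set of cells determined by $z$. By (3) and a union bound, with probability tending to one, all $z$ satisfy
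$$\Big|\sum_{I(z)}\big(N_{kl}\psi(w_{kl})-f(N_{kl})\big)\Big|\le C\big(\sqrt{|I(z)|\,n\log n}+n\log n\big).\tag{11}$$
In particular, the sum of $N_{kl}\psi(w_{kl})$ over all cells is $F(z)+o_P(B)$.

*Third term.* Let the columns of $\Xi$ be the normalized indicator vectors of the nonempty blocks of $z$. Then
$$\sum_{k\le l}N_{kl}\bar U_{kl}^2\le\|\Xi^\top U\Xi\|_F^2\le K\|U\|^2.$$
By (6), $\sum N_{kl}\Psi(\bar U_{kl})=o_P(nmq)$ uniformly in $z$.

*Conclusion.* Fix $\epsilon,\eta\in(0,1)$. Let $I(z)$ consist of the diagonal cells and the cells with $\bar M_{kl}>\eta$. If $\langle u_k,u_l\rangle>\eta$, then some $a$ has $u_{ka}>\eta$ and $u_{la}>0$. Each $k$ has at most $1/\eta$ indices $a$ with $u_{ka}>\eta$, and each true block meets at most $m$ blocks of $z$. Hence $|I(z)|\le K+n/\eta$. By (11), $\sum_{I(z)}N_{kl}\psi(w_{kl})=O_P(n\log n)$ uniformly in $z$.

Drop the cell indices and put $e=|\psi(s+w+\bar U)-\psi(s)-\psi(w)|$. Lemma 2 and (6) give both of the bounds
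$$e\le\epsilon\psi(s)+(2C_\epsilon+1)\psi(w)+2C_\epsilon\Psi(\bar U),\tag{12}$$
$$e\le\epsilon\psi(w)+(2C_\epsilon+1)\psi(s)+2C_\epsilon\Psi(\bar U).$$
Use the first on $I(z)$ and the second elsewhere. By (9) and the estimates above,
$$\sum_{k\le l}N_{kl}\,e_{kl}\le C\big(\epsilon+(2C_\epsilon+1)\eta\big)B+o_P(B).$$
Let $\eta\to0$ and then $\epsilon\to0$. ∎

The next proposition shows that splitting true blocks cannot improve on merging them.

**Proposition 2.** *For every $z$,*
$$\Sigma(z)\le\frac1K\sum_{k,a}c_{ka}\,h(u_{ka}).\tag{13}$$
*Fix $\beta\ge0$, and let $V(j)=h(1/j)+\beta(1-1/j)^2$. Let $V^\star$ be its maximum on $\{1,2,\dots,\infty\}$ and $r$ its smallest maximizer. Suppose that a sequence of block structures satisfies*
$$\Sigma(z)+\beta(1-x(z))^2\ge V^\star-o(1).\tag{14}$$
*Then $x(z)\le1/r+o(1)$. If $r$ is finite and is the only maximizer, then $z$ differs from an $r$-merger in $o(n)$ nodes.*

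*Proof of Proposition 2.* Jensen's inequality gives $g(\langle u_k,u_l\rangle)\le\sum_au_{la}\,g(u_{ka})$. Since $\sum_ln_lu_{la}=m$, this proves (13).

*Random rounding.* Assign each true block $a$, independently and as a whole, to label $k$ with probability $c_{ka}$. Let $R_k$ be the number of true blocks assigned to $k$. Put
$$\omega_j=\frac jK\sum_k\mathbb P(R_k=j),\qquad y=\sum_{j\ge1}\frac{\omega_j}j=\frac1K\sum_k\mathbb P(R_k\ge1).$$
The $\omega_j$ sum to one, because $\sum_kR_k=K$. Small blocks have $\mathbb ER_k\le t/m$, so $y\le x+t/m$.

For a nonnegative vector $c$ with sum $|c|$, the function $|c|\sum_ag(c_a/|c|)$ is convex, being a sum of perspectives of $g$. At $(c_{ka})_a$ it equals $\sum_ac_{ka}h(u_{ka})$. At a binary vector with $j$ ones it equals $j\,h(1/j)$. By (13) and Jensen's inequality, $\Sigma(z)\le\sum_j\omega_jh(1/j)$. Also $(1-y)^2\le\sum_j\omega_j(1-1/j)^2$. Therefore
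$$\Sigma(z)+\beta(1-x)^2\le\sum_j\omega_jV(j)-\beta(x-y)(2-x-y).\tag{15}$$

The product $(x-y)(2-x-y)$ is at least $-2t/m$, and it is at least $(x-y)^2$ when $x\ge y$. Comparing (14) and (15) shows that
$$\sum_j\omega_j(V^\star-V(j))\to0,$$
and that $x\le y+o(1)$ if $\beta>0$. Thus $\omega_j\to0$ for each $j<r$, which gives $y\le1/r+o(1)$. This proves $x\le1/r+o(1)$ when $\beta>0$. When $\beta=0$ we have $r=1$, and the bound is trivial.

*Structure.* Suppose that $r<\infty$ is the only maximizer. Since $V(j)\to V(\infty)<V^\star$, all other values of $V$ are bounded away from $V^\star$. Hence $\omega_r\to1$, and
$$\frac1K\sum_{k\text{ large}}\mathbb P(R_k=r)\ge\frac{\omega_r}r-\frac tm\to\frac1r.$$
There are at most $(1/r+o(1))K$ large blocks. So $(1/r-o(1))K$ of them satisfy $\mathbb P(R_k=r)=1-o(1)$, uniformly.

Consider such a block, and let $\sigma_k^2=\sum_ac_{ka}(1-c_{ka})$. Fourier inversion gives
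$$\mathbb P(R_k=r)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma_k^2(1-\cos s)}\,ds,$$
so $\sigma_k^2=o(1)$. The vector $(c_{ka})_a$ is thus within $2\sigma_k^2=o(1)$, in $\ell_1$, of the indicator of $\{a:c_{ka}>1/2\}$. The size of this set equals $R_k$ with probability $1-o(1)$, so it is $r$.

These sets are disjoint for different $k$. Hence $(1/r-o(1))K$ blocks of $z$ agree, up to $o(m)$ nodes each, with disjoint unions of $r$ true blocks. ∎

For Theorem 3, call $z$ *balanced* if all its blocks have size $m$. With $Y$ as above, put $W_{ij}=(Y_{ij}-q)/\sqrt{q(1-q)}$. Let $T_{kl}(z)$ be the sum of $W$ over cell $(k,l)$, divided by $m$. Define
$$Q(z)=\frac12\sum_{k<l}\big(T_{kl}(z)^2-1\big),\qquad G=\sqrt{\binom K2\,n\log K}.$$

**Proposition 3.** *Consider the dense case with $m\le n^{1/4}\log n$, and fix $\zeta\in[0,1)$. Let $\mathcal F$ be the set of balanced structures in which block $k$ equals $\mathcal A_k$ for all $k\le K_0=\lfloor\zeta K\rfloor$. Then*
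$$\max_{z\in\mathcal F}Q(z)\ge\big((1-\zeta^2)\sqrt{1-\zeta}-o_P(1)\big)\,G.$$

*Proof of Proposition 3.* We combine a second moment bound with concentration, following Frieze (1990). We then pass from Gaussian to Bernoulli variables by Lindeberg's method (Chatterjee, 2006).

The cells among the first $K_0$ blocks contribute the same amount $O_P(K)=o_P(G)$ for all $z\in\mathcal F$. Put $\lambda=1-\zeta^2$. The number of other off-diagonal cells is $d\sim\lambda K^2/2$. They contribute
$$Q_1(z)=\tfrac12\big(\|\Pi_zW\|_2^2-d\big),$$
where $\Pi_z$ is the orthogonal projection of $\mathbb R^{\binom n2}$ onto the span of their indicators. Let
$$H=\log|\mathcal F|\sim(1-\zeta)\,n\log K,\qquad\Lambda=\sqrt{\lambda dH}\sim\lambda\sqrt{1-\zeta}\;G.$$
Then $\sqrt d\ll\Lambda\ll d$. We must show that $\max Q_1\ge\Lambda-o_P(G)$.

*Overlaps.* For $z,z'\in\mathcal F$, let $A$ be the doubly stochastic matrix with entries $A_{kk'}=|\{i:z_i=k,\ z_i'=k'\}|/m$. Define $\rho\in[0,1]$ by $\|A\|_F^2=K_0+(K-K_0)\rho$.

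The normalized indicators of cell $(k,l)$ of $z$ and cell $(k',l')$ of $z'$ have inner product $A_{kk'}A_{ll'}+A_{kl'}A_{lk'}$. The squares of these inner products, over $k<l$ and $k'<l'$, sum to at most
$$\tfrac12\|A\|_F^4+\tfrac12\|AA^\top\|_F^2\le\tfrac12\|A\|_F^4+K/2.$$
Removing the $\binom{K_0}2$ common cells gives
$$\frac{\operatorname{tr}(\Pi_z\Pi_{z'})}d\le\phi+o(1),\qquad\phi=\frac{2\zeta\rho+(1-\zeta)\rho^2}{1+\zeta}.$$
Direct calculation shows that
$$2\phi-\rho(1+\phi)=\rho\,\frac{2\zeta(1-\rho)-(1-\zeta)(1-\rho)^2}{1+\zeta}\le\frac{\rho\,\zeta^2}{1-\zeta^2},$$
and therefore
$$\lambda\,\frac{2\phi}{1+\phi}\le\rho.\tag{16}$$

Next, $\sum_{k'}A_{kk'}^2\le\max_{k'}A_{kk'}$. So some map of labels to labels sends $z_i$ to $z_i'$ for at least a fraction $\rho$ of the $n-K_0m$ free nodes. Given $z$, the number of $z'$ with overlap $\rho$ is thus at most
$$K^K\,2^n\,K^{(1-\rho)(n-K_0m)}=e^{(1-\rho)H+o(H)}.\tag{17}$$

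*Gaussian case.* Suppose first that $W$ is standard Gaussian. The moderate deviation estimate for the chi-square distribution gives $\mathbb P(Q_1(z)\ge\Lambda)=e^{-\lambda H+o(H)}$. Since $\|\Pi_z+\Pi_{z'}\|\le2$, for small $s>0$ we have
$$\log\mathbb E\,e^{s(Q_1(z)+Q_1(z'))}=(1+O(s))\,\frac{s^2}4\operatorname{tr}\big[(\Pi_z+\Pi_{z'})^2\big].$$
The trace is at most $2d(1+\phi+o(1))$. Chernoff's bound with $s=2\Lambda/(d(1+\phi))=o(1)$ gives, uniformly in $z$ and $z'$,
$$\mathbb P\big(Q_1(z)\ge\Lambda,\ Q_1(z')\ge\Lambda\big)\le\exp\Big(-\frac{2\lambda H}{1+\phi}+o(H)\Big).$$

Let $\mathcal N$ count the $z\in\mathcal F$ with $Q_1(z)\ge\Lambda$. The overlap takes at most $nm+1$ values. By (16) and (17),
$$\frac{\mathbb E\,\mathcal N^2}{(\mathbb E\,\mathcal N)^2}\le\sum_\rho\exp\Big(\Big(\frac{2\lambda\phi}{1+\phi}-\rho\Big)H+o(H)\Big)\le e^{o(H)}.$$
Hence $\Gamma=\max_{\mathcal F}\|\Pi_zW\|_2$ is at least $\sqrt{d+2\Lambda}$ with probability at least $e^{-o(H)}$.

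The function $\Gamma$ is $1$-Lipschitz, so Gaussian concentration gives $\mathbb P(\Gamma\ge\mathbb E\Gamma+s)\le e^{-s^2/2}$. It follows that $\mathbb E\Gamma\ge\sqrt{d+2\Lambda}-o(\sqrt H)$, and therefore
$$\mathbb E\max_{\mathcal F}Q_1\ge\Lambda-o(G).\tag{18}$$

*Bernoulli case.* Fix $\epsilon>0$. Put $\vartheta=H/(\epsilon G)$ and
$$\Phi(W)=\vartheta^{-1}\log\sum_{z\in\mathcal F}e^{\vartheta Q_1(z)},$$
so that $0\le\Phi-\max Q_1\le\epsilon G$. Let $T^\ast$ be the maximum of $|T_{kl}(z)|$ over $k<l$ and $z\in\mathcal F$. In any one coordinate, the first three derivatives of $Q_1(z)$ are bounded by $T^\ast/m$, $1/m^2$, and $0$. Hence
$$|\partial^3\Phi|\le Cm^{-3}\big(\vartheta\,T^\ast+\vartheta^2(T^\ast)^3\big).$$

Replace the Gaussian coordinates by the standardized Bernoulli ones, one at a time, expanding around zero in the coordinate being replaced. The first two moments agree, so only third-order remainders survive. With that coordinate set to zero, $T^\ast$ is a maximum of at most $n^{2m}$ uniformly sub-Gaussian variables. Its $j$th moment is therefore $O((m\log n)^{j/2})$ for $j\le3$. Restoring a value $w$ of the coordinate changes $T^\ast$ by at most $|w|/m$. The total change in $\mathbb E\Phi$ is thus at most
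$$CK^2\vartheta\Big(\sqrt{\frac{\log n}m}+\vartheta\sqrt m\,(\log n)^{3/2}\Big).$$
This is $o(G)$, because $K^2\vartheta=O(G)$, $\vartheta=O(m\sqrt{(\log n)/n})$, and $\log n\ll m\le n^{1/4}\log n$. As $\epsilon$ is arbitrary, (18) holds for the Bernoulli variables.

Finally, $\Gamma$ is a convex $1$-Lipschitz function of independent, uniformly bounded variables. The convex Poincaré inequality (Boucheron et al., 2013, Chapter 3) gives $\operatorname{Var}\Gamma\le C$. Together with (18), this yields $\Gamma\ge\sqrt{d+2\Lambda-o(G)}-O_P(1)$. Hence $\max Q_1\ge\Lambda-o(G)-O_P(K)$, as required. ∎

**Proof of Theorem 2.** Put $\delta_n=\sqrt{(\log n)/(mq)}\to0$ and
$$\mathcal M=\{z:L(z)\ge L(\tilde z)-\delta_nB\}.$$
We prove the conclusions uniformly over $\mathcal M$. If $\kappa>0$, then $K\to\infty$, so Lemma 3 supplies $z^{(j)}$ for every fixed $j$. If $\kappa=0$, only $z^{(1)}$ is needed.

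Suppose that $\kappa<\infty$. Compare $z\in\mathcal M$ with $z^{(j)}$, using Proposition 1 and Lemma 3, and divide by $nmq/2$. This gives
$$\Sigma(z)+\kappa\gamma(1-x(z))^2\ge V(j)-o_P(1)$$
uniformly over $\mathcal M$. Since $V(j)\to V(\infty)$, (14) holds with $\beta=\kappa\gamma$ for all $z\in\mathcal M$, on events of probability tending to one.

If $r<\infty$, Proposition 2 shows that $z$ is within $o(n)$ nodes of an $r$-merger, whose accuracy is $\lceil K/r\rceil/K\to1/r$. If $r=\infty$, it shows that $x(z)=o(1)$, and (5) completes the argument.

Suppose that $\kappa=\infty$. By (13), $\Sigma\le h(1)$, so the signal term is $o(K^2)$. The same comparison gives
$$(1-x(z))^2\ge(1-1/j)^2-o_P(1)$$
for every $j$. Thus $x(z)=o_P(1)$, and (5) applies. If blocks are limited to $jm$ nodes, the comparison with $z^{(j)}$ remains available. It gives the bound $1/j+o_P(1)$ stated in Section 4. ∎

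**Proof of Corollary 1.** The unique maximizer of $V$ is $1$ when $\kappa<\kappa_1$, and it is $\infty$ when $\kappa_\infty<\kappa<\infty$. These cases and $\kappa=\infty$ are covered by Theorem 2. When $\kappa_1<\kappa<\infty$, the smallest maximizer is at least $2$. The derivation of (14) did not use uniqueness, so Proposition 2 and (5) bound the accuracy by $1/2+o_P(1)$, uniformly over $\mathcal M$.

Each of the identities $\kappa_1=h(1)/\gamma$ and $\kappa_\infty=h(1)/\gamma$ is equivalent to
$$g(u)/u^2\le g(1)(2-u)\qquad\text{for all }u\in\{1,1/2,1/3,\dots\}.$$
Letting $u\to0$ shows that $g''(0)\le4g(1)$ is necessary. Conversely, $g''$ is convex in both the dense and the sparse case. So $g(u)/u^2=\int_0^1(1-s)g''(su)\,ds$ is convex. It therefore lies below the linear function on the right as soon as it does so at $0$ and $1$. ∎

**Proof of Theorem 1.** Apply Lemma 1 and Corollary 1. Here $\kappa=c/q$, $h(1)=g(1)=D(p\|q)/q$, and $g''(0)=(p-q)^2/(q^2(1-q))$. ∎

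**Proof of Corollary 2.** Let $\ell_0$ be the loglikelihood of the Bernoulli$(q)$ graph. For all arguments,
$$\hat\ell(\alpha,\mu,\pi)\le\ell_0+\mathbb E_\alpha L(Z).$$
Taking $\alpha=\tilde z$, the cell densities as $\mu$, and uniform $\pi$ gives the value $\ell_0+L(\tilde z)-n\log K$. Hence $\mathbb E_{\hat\alpha}[L(\tilde z)-L(Z)]\le n\log K$. By Markov's inequality, $\mathbb P_{\hat\alpha}(Z\notin\mathcal M)\le\delta_n$. Since $\operatorname{acc}(\hat\alpha)\le\mathbb E_{\hat\alpha}\operatorname{acc}(Z)$, all upper bounds on accuracy carry over.

Now let $r<\infty$ in Theorem 2. Every $Z\in\mathcal M$ is within $o_P(n)$ nodes of an $r$-merger. It therefore gives equal labels to all but a fraction $o_P(1)$ of the pairs within true blocks. For $i\ne i'$, independence gives
$$\mathbb P_{\hat\alpha}(Z_i=Z_{i'})=\langle\hat\alpha_i,\hat\alpha_{i'}\rangle\le\max_k\hat\alpha_{ik}.$$
Averaging over those pairs shows that $n^{-1}\sum_i\max_k\hat\alpha_{ik}\to1$ in probability. So $\hat\alpha$, $\hat z$, and $Z$ are within $o_P(n)$ of each other in $\ell_1$, which proves the remaining claims. ∎

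**Proof of Theorem 3.** Put $S=nmD(p\|q)/2$. Then $G/S\to2\sqrt\tau$ and $n\log K=o(S)$. All structures below are balanced.

*Expansion.* Use the decomposition (8). By Hoeffding's inequality and a union bound over at most $n^{2m}$ possible cells, with probability tending to one all cells satisfy
$$|w_{kl}|\le\delta=C\sqrt{(\log n)/m}=o(1).$$
Also $|\bar U_{kl}|\le2\|U\|/m=o_P(1)$. Since $M$ and $U$ have bounded entries and vanish between true blocks, $\sum N_{kl}(s_{kl}+|\bar U_{kl}|)\le Cnm$.

The function $\psi$ is smooth near $[0,p-q]$, and $\psi(0)=\psi'(0)=0$. Hence
$$|\psi(s+w+\bar U)-\psi(s)-\psi(w)|\le C(|w|+|\bar U|)(s+|\bar U|).$$
Weighted by $N_{kl}$, these errors sum to $o_P(S)$. So do the diagonal terms $N_{kk}\psi(w_{kk})$.

For $k<l$, put
$$\Delta_{kl}=\big(m^2\psi(w_{kl})-T_{kl}^2/2\big)\,\mathbf 1\{|w_{kl}|\le\delta\}.$$
For fixed $z$ these variables are independent, their common law does not depend on $z$, and $|\Delta_{kl}|\le C\delta\,T_{kl}^2$. By (3) and a union bound, their sum is uniformly within $O_P(\delta(G+n\log K))$ of its mean. Together with (10), this gives constants $L_n$ such that, uniformly in $z$,
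$$L(z)=L_n+S\,\frac{\Sigma(z)}{h(1)}+Q(z)+o_P(S+G).\tag{19}$$

*Part 1.* By (3), $\max_z|Q(z)|=O_P(G+n\log K)=o_P(S)$. Comparing $\check z$ with $z^\star$ gives $\Sigma(\check z)\ge h(1)-o_P(1)$. Apply Proposition 2 with $\beta=0$.

*Parts 2 and 3.* Now $\tau>0$, so $S=O(G)$ and eventually $m\le n^{1/4}\log n$. Fix $\eta\in(0,1)$ and put
$$v(z)=\frac1K\sum_{k,a}c_{ka}\,\mathbf 1\{c_{ka}\ge\eta\}.$$
Since $u_{ka}=c_{ka}$, (13) gives $\Sigma(z)\le h(1)v(z)+h(\eta)$. Moreover,
$$\eta\,v(z)\le\operatorname{acc}(z)\le v(z)+\eta.\tag{20}$$
For the lower bound, the pairs $(k,a)$ with $c_{ka}\ge\eta$ form a bipartite graph of degree at most $1/\eta$. By König's edge coloring theorem, it is a union of at most $1/\eta$ matchings.

To count the structures with $v(z)=v$, list for each true block $a$ the labels $k$ with $c_{ka}\ge\eta$. Then record for each node its position in that list, or that its label is unlisted. Finally, specify the $(1-v)n$ unlisted labels. The count is at most
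$$(K+1)^{K/\eta}(1+1/\eta)^nK^{(1-v)n}=e^{(1-v+o(1))\,n\log K}.$$

The variables $(T_{kl}^2-1)/2$ have mean zero, variance $1/2+o(1)$, and uniformly exponential tails. Their log moment generating function is therefore $(1+o(1))s^2/4$ for $s=o(1)$. Since $G=o(K^2)$, Chernoff's bound gives
$$\mathbb P(Q(z)\ge yG)\le e^{-(y^2-o(1))\,n\log K}$$
uniformly for $0\le y\le2$. A union bound, which includes the at most $n+1$ values of $v$, shows that
$$Q(z)\le\big(\sqrt{1-v(z)}+o_P(1)\big)\,G\quad\text{uniformly in }z.$$

Every $z\in\mathcal F$ has $\Sigma(z)\ge(\zeta-o(1))h(1)$. By (19) and Proposition 3, $v=v(\check z)$ therefore satisfies, for each fixed $\zeta\in[0,1)$,
$$\frac{v+h(\eta)/h(1)}{2\sqrt\tau}+\sqrt{1-v}\ \ge\ \frac\zeta{2\sqrt\tau}+(1-\zeta^2)\sqrt{1-\zeta}-o_P(1).\tag{21}$$

If $\tau\ge1$, take $\zeta=0$ and use $\sqrt{1-v}\le1-v/2-v^2/8$. Then $v^2\le4h(\eta)/h(1)+o_P(1)$. Apply the upper bound in (20) and let $\eta\to0$. This proves part 3.

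If $0<\tau<1$, the deterministic part of the right side of (21) equals $1$ at $\zeta=0$. Its derivative there is $1/(2\sqrt\tau)-1/2>0$, so it exceeds $1$ for some $\zeta$. For sufficiently small $\eta$, (21) then bounds $v$ away from zero with probability tending to one. The lower bound in (20) proves part 2. ∎

**Proof of Theorem 4.** The constrained profile loglikelihood $L_0$ is defined like $L$, with all off-diagonal cells joined into one. There are now at most $K+1$ cells. As in (11), the sum of $N\psi(w)$ over these cells is $O_P(n\log n)$ uniformly in $z$.

By convexity, joining cells increases neither $\sum N\bar U^2$ nor $\sum N\psi(s)$. At $z^\star$ it leaves the latter sum unchanged. Applying (12) to all cells and using (10) gives
$$L_0(z)\le\frac{nmq}2\big(\Sigma(z)+o_P(1)\big)\ \text{ uniformly in }z,\qquad L_0(z^\star)=\frac{nmq}2\big(h(1)+o_P(1)\big).$$
Every maximizer of $L_0$ therefore has $\Sigma\ge h(1)-o_P(1)$. Proposition 2 with $\beta=0$ completes the proof. ∎
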